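\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\title{Decay of the Flow Along Bounded Trajectories\\ of Monotone Systems with Finite Incremental Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study autonomous monotone systems on a closed rectangle in $\R^n$ for which the distance between two trajectories never exceeds $M$ times its initial value. We prove that the magnitude of the vector field at time $t$ is at most $C/t$ times the diameter of the trajectory up to time $t$. The constant $C$ is not explicit, but it depends only on $n$ and $M$. No contraction, irreducibility, or special norm is assumed, and the exponent of $t$ is optimal. When equilibria exist, it follows that such a system approaches them at a uniform exponential rate exactly when the magnitude of its vector field dominates a multiple of the distance to them. If a monotone system is nonexpansive in some norm, Euclidean or not, then its bounded trajectories also have finite length. For weighted one norms we obtain $C=8n$, which has the optimal order. The proof of the main estimate uses a periodicity theorem for monotone maps with equicontinuous iterates and bounded orbits.
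\end{abstract}

\section{Introduction}
In a \emph{monotone} system, ordered initial states give rise to ordered trajectories \cite{Smith}. In a \emph{nonexpansive} system, the distance between two trajectories cannot grow; this is the borderline case of contraction \cite{LS,Sontag}. Many models of traffic, compartmental exchange and multiagent coordination have both properties. Conservation laws and saturation often prevent them from being strictly contractive.

Coogan \cite{Coogan16} studied monotone systems $\dot x=f(x)$ that are contractive or nonexpansive in a weighted $\ell_1$ or $\ell_\infty$ norm, and obtained two kinds of Lyapunov functions. One is the distance from the \emph{state} to the equilibrium. The other is the norm of the \emph{flow} $f(x)$, which is often the quantity that can be measured. In the nonexpansive case, both tend to zero provided the system is strictly contracting at the equilibrium, and this remains true for state-dependent weights \cite{Coogan19}. These results suggest two questions. How fast must the flow die out if there is no strict contraction anywhere? And is a well-chosen norm needed at all?

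The available answers are mostly qualitative. Bounded trajectories converge for strictly cooperative systems with an increasing first integral \cite{Mier}, for broad classes of uniformly stable monotone systems \cite{JZ}, and for analytic systems that are nonexpansive in a polyhedral norm \cite{JCB,DS}. If $f(x)=F(x)-x$ for a nonexpansive map $F$ with a fixed point, the flow is $O(1/\sqrt t)$ \cite{BB,CSV,BCP}. The faster rate $O(1/t)$ is classical for gradient flows of convex functions \cite{Brezis}, where it comes from the potential.

In this paper, we show that order can take the place of a potential. Suppose that an autonomous system on a closed rectangle is monotone and amplifies differences between initial states by at most a factor $M$. We prove that every trajectory satisfies
\begin{equation}\label{eq:intro}
|f(x(t))|\le \frac{C(n,M)}{t}\,\diam x([0,t]).
\end{equation}
Whenever there is an equilibrium, the flow function at time $t$ is therefore bounded by a multiple of the state function at time zero, divided by $t$. The constant does not depend on the vector field, not even through its Lipschitz constant. The hypothesis holds for monotone systems that are nonexpansive in any norm, or in any state-dependent metric uniformly equivalent to a norm, and it allows the Jacobian to have unstable eigenvalues. For monotone systems that are nonexpansive in a norm, we further show that bounded trajectories have finite length.

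Sections \ref{sec:notation} and \ref{sec:setup} fix notation and assumptions. Section \ref{sec:maps} rules out persistent oscillations by means of a theorem on monotone maps, which is proved in the appendix. Section \ref{sec:main} contains the main results and Section \ref{sec:examples} gives examples. Section \ref{sec:discussion} relates the results to earlier work, and Section \ref{sec:conclusions} concludes.

\section{Notation}\label{sec:notation}
Inequalities, maxima and minima of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$. We write $|\cdot|$ for the $\ell_\infty$ norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for an arbitrary norm. For $v>0$, let $|x|_{1,v}=\sum_iv_i|x_i|$. Distances and diameters refer to $|\cdot|$ unless stated otherwise. A \emph{closed rectangle} is a product of closed intervals, which may be unbounded. A map $F$ is \emph{monotone} if $x\le y$ implies $F(x)\le F(y)$. Lebesgue measure is denoted by $\meas$.

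\section{Problem Setup}\label{sec:setup}
Let $\X\subseteq\R^n$ be a closed rectangle, let $f:\X\to\R^n$ be locally Lipschitz, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x).
\end{equation}
Throughout, the solution $\phi_t(x)$ starting from $x\in\X$ is assumed to exist and remain in $\X$ for all $t\ge0$. The set of equilibria is $\Eq$. The system is \emph{monotone} if every $\phi_t$ is monotone. It is \emph{nonexpansive} in $\|\cdot\|$ if every $\phi_t$ is $1$-Lipschitz in that norm.

\begin{definition}
The system \eqref{eq:sys} has \emph{incremental gain} $M\ge1$ if
\[
|\phi_t(x)-\phi_t(y)|\le M|x-y|\qquad\forall x,y\in\X,\ \forall t\ge0 .
\]
\end{definition}

Taking $y=\phi_h(x)$ and letting $h\to0^+$ gives
\begin{equation}\label{eq:speed}
|f(\phi_t(x))|\le M|f(x)|.
\end{equation}
In the same way, $\|f(\phi_t(x))\|$ is nonincreasing in $t$ if the system is nonexpansive in $\|\cdot\|$.

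\begin{prop}\label{prop:gain}
A monotone system has a finite incremental gain in each of the following cases, where $0<c_1\le c_2$.
\begin{enumerate}
\item[(i)] It is nonexpansive in some norm.
\item[(ii)] The vector field is $C^1$, and some function $V$ with $c_1|\delta|\le V(x,\delta)\le c_2|\delta|$ is nonincreasing along solutions of $\dot x=f(x)$, $\dot\delta=\frac{\partial f}{\partial x}(x)\delta$.
\item[(iii)] It has a $C^1$ first integral $H$ with $c_1\le\partial H/\partial x_i\le c_2$ on $\X$ for all $i$.
\end{enumerate}
\end{prop}

\begin{proof}
Case (i) follows from equivalence of norms. In case (ii), the derivative of $\phi_t$ has norm at most $c_2/c_1$, and $\X$ is convex. In case (iii), let $a=\min(x,y)$ and $b=\max(x,y)$. Both $\phi_t(x)$ and $\phi_t(y)$ lie between $\phi_t(a)$ and $\phi_t(b)$, so
\[
c_1|\phi_t(x)-\phi_t(y)|_1\le H(\phi_t(b))-H(\phi_t(a))=H(b)-H(a)\le c_2|x-y|_1 .\qedhere
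\]
\end{proof}

Case (i) includes the nonstrict row and column sum conditions of \cite{Coogan16}. Case (ii) includes the nonstrict forms of the state-dependent conditions in \cite{LS,Coogan19,FS,KBC}, when the weights are bounded above and away from zero.

Given a trajectory $x(\cdot)$ and a compact interval $I\subset[0,\infty)$, define
\[
\ol x(I)=\max_{t\in I}x(t),\qquad \ul x(I)=\min_{t\in I}x(t),\qquad \omega(I)=|\ol x(I)-\ul x(I)|=\diam x(I).
\]
The points $\ol x(I)$ and $\ul x(I)$ belong to $\X$ because $\X$ is a rectangle. For a monotone system with incremental gain $M$ and any $\tau\ge0$,
\begin{align}
\omega(I+\tau)&\le M\omega(I),\label{eq:shift}\\
\phi_\tau(\ul x(I))\le\ul x(I+\tau)&\le\ol x(I+\tau)\le\phi_\tau(\ol x(I)).\label{eq:hull}
\end{align}

\section{Absence of Persistent Oscillations}\label{sec:maps}
We begin with a result on maps, in which no norm plays a role.

\begin{thm}\label{thm:period}
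Let $\X\subseteq\R^n$ be a closed rectangle and let $F:\X\to\X$ be monotone. Suppose that the iterates of $F$ are equicontinuous and that all orbits are bounded. Then every orbit converges to a periodic orbit of period at most $2^{n^3}$.
\end{thm}

The proof is in the appendix. It is essential for us that the bound on the period does not depend on $F$. Since $\phi_h$ is a $q$th iterate for every $q$, this leaves no room for oscillation in continuous time.

\begin{prop}\label{prop:osc}
For all $n$, $M$ and $\epsilon>0$ there is $L=L(n,M,\epsilon)\ge1$ such that every trajectory of every monotone system \eqref{eq:sys} with incremental gain $M$ satisfies
\begin{equation}\label{eq:osc}
|x(t)-x(t-h)|\le\epsilon\,\omega([t-Lh,t])\qquad\forall h>0,\ \forall t\ge Lh .
\end{equation}
\end{prop}

\begin{proof}
Let $q=(2^{n^3})!$. Suppose that, for each integer $k\ge1$, inequality \eqref{eq:osc} with $L=k$ fails for some system $\phi^k$ on a rectangle $\X_k$, some trajectory $x^k$, and some $t_k,h_k$. Shift time so that $t_k=kh_k$. Translate and scale the state so that $x^k(0)=0$ and $\diam x^k([0,t_k])=1$.

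Let $\pi_k:\R^n\to\X_k$ be the componentwise projection, which is monotone and $1$-Lipschitz, and put $F_k=\phi^k_{h_k/q}\circ\pi_k$. For $j\ge1$, the iterate $F_k^j=\phi^k_{jh_k/q}\circ\pi_k$ is monotone and $M$-Lipschitz on $\R^n$. For $0\le j\le(k-1)q$ we have
\[
|F_k^j(0)|\le1,\qquad M\,|F_k^{j+q}(0)-F_k^j(0)|\ge|x^k(t_k)-x^k(t_k-h_k)|>\epsilon .
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $(F_k)$ converges locally uniformly to a monotone map $F$ whose iterates are $M$-Lipschitz. The orbit of $0$ under $F$ is bounded, hence so is every orbit. But $|F^{j+q}(0)-F^j(0)|\ge\epsilon/M$ for all $j$. This contradicts Theorem \ref{thm:period}, because every period allowed there divides $q$.
\end{proof}

\section{Monotone Systems with Finite Incremental Gain}\label{sec:main}
The following is our main result.

\begin{thm}\label{thm:main}
For all $n$ and $M$ there is $C=C(n,M)$ such that every trajectory of every monotone system \eqref{eq:sys} with incremental gain $M$ satisfies
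\begin{equation}\label{eq:main}
|f(x(T))|\le\frac{C}{T}\,\omega([0,T])\qquad\forall T>0 .
\end{equation}
\end{thm}

Proposition \ref{prop:osc} does not say how $L$ depends on $\epsilon$, and iterating it yields only a H\"older estimate. To bound the velocity, we use the order a second time. For $t\ge h>0$, define the \emph{record speed}
\[
\rho_h(t)=\max\big\{|\dot x_i(t)| : x_i(t)\text{ is the maximum or the minimum of }x_i\text{ on }[t-h,t]\big\},
\]
with $\rho_h(t)=0$ if there is no such $i$. This function is measurable and locally bounded.

\begin{lemma}\label{lem:record}
Let \eqref{eq:sys} be monotone with incremental gain $M$, and let $0<h\le t_0\le t_1$.
\begin{enumerate}
\item[(a)] If $t_1-t_0\le h$, then $\int_{t_0}^{t_1}\rho_h\le n\,\omega([t_0,t_1])$.
\item[(b)] For every measurable $E\subseteq[t_0,t_1]$,
\begin{equation}\label{eq:widen}
\omega([t_1-h-\meas E,\,t_1])\le M\omega([t_0-h,t_0])+2M\int_E\rho_h .
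\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $s$, the running maximum $t\mapsto\ol x_i([s,t])$ is locally Lipschitz. Almost everywhere, its derivative is $|\dot x_i(t)|$ if $x_i(t)=\ol x_i([s,t])$ and is zero otherwise. The running minimum behaves symmetrically.

(a) For $t\in[t_0,t_1]$, an extremum of $x_i$ over $[t-h,t]$ attained at $t$ is also an extremum over $[t_0,t]$. Hence $\int_{t_0}^{t_1}\rho_h\le\sum_i\big(\ol x_i([t_0,t_1])-\ul x_i([t_0,t_1])\big)$.

(b) By approximation in measure, we may assume that $E$ is a finite union of intervals. For $t\in[t_0,t_1]$, put
\[
I(t)=\big[t-h-\meas(E\cap[t_0,t]),\,t\big],\qquad\theta(t)=\meas([t,t_1]\setminus E),\qquad U(t)=\phi_{\theta(t)}\big(\ol x(I(t))\big).
\]
If $(t',t'')$ is disjoint from $E$ and $\tau=t''-t'$, then $I(t'')=I(t')+\tau$ and $\theta(t')=\theta(t'')+\tau$. By \eqref{eq:hull} and monotonicity, $U(t'')\le U(t')$.

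If $(t',t'')\subseteq E$, then $\theta$ and the left endpoint of $I(t)$ are constant on $[t',t'']$. Since $I(t)\supseteq[t-h,t]$, each component of $\ol x(I(t))$ grows at rate at most $\rho_h(t)$. Thus $U(t'')\le U(t')+\big(M\int_{t'}^{t''}\rho_h\big)\mathbf 1$.

Summing over consecutive intervals, and arguing symmetrically for the minimum, we obtain
\[
\ol x(I(t_1))\le\phi_{\theta(t_0)}\big(\ol x(I(t_0))\big)+\Big(M\!\int_E\rho_h\Big)\mathbf 1,\qquad
\ul x(I(t_1))\ge\phi_{\theta(t_0)}\big(\ul x(I(t_0))\big)-\Big(M\!\int_E\rho_h\Big)\mathbf 1 .
\]
Subtracting and using the incremental gain gives \eqref{eq:widen}.
\end{proof}

In \eqref{eq:widen}, a time window is widened during $E$ and slides forward at all other times. However often these two phases alternate, the factor $M$ does not compound. We combine this with the fact that a trajectory has only $n$ component speeds at each instant.

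\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $R=\omega([0,T])$, which we may assume is positive. Let $L$ be given by Proposition \ref{prop:osc} for $\epsilon=1/(4M^2)$, and set
\[
\kappa=2n(n+1),\qquad p_j=(2L\kappa)^j\,\frac{4(n+1)(L+1)R}{T},\quad j=0,\dots,n.
\]

\emph{Step 1: an empty band of speeds.} The $n+1$ open intervals $(p_j/(2L),\kappa p_j)$ are disjoint. At each time, at least one of them contains none of the numbers $|\dot x_1(t)|,\dots,|\dot x_n(t)|$. Hence there are $p\in\{p_0,\dots,p_n\}$ and a measurable set $Z\subseteq[0,T]$ with $\meas Z\ge T/(n+1)$ such that
\begin{equation}\label{eq:gap}
\rho_h(t)\le\frac{p}{2L}\quad\text{or}\quad\rho_h(t)\ge\kappa p\qquad\forall t\in Z,\ \forall h\in(0,t].
\end{equation}
We will show that $|\dot x(T)|\le p$.

\emph{Step 2: halving the time scale.} Call a pair $(s,h)$ \emph{calm} if $\omega(I)\le ph$ for every interval $I\subseteq[s,T]$ of length at most $h$. Put $h_k=2^{-k}R/p$ and $s_0=0$. Then $(s_0,h_0)$ is calm. Given a calm pair $(s_k,h_k)$ with $s_k\le T$, let
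\[
E_k=\{t\in[s_k+h_k,T]:\rho_{h_k}(t)\le p/(2L)\}.
\]
If $\meas E_k<Lh_k$, set $s_{k+1}=T$ and stop. Otherwise, let $s_{k+1}$ be the first time at which $\meas(E_k\cap[0,s_{k+1}])=Lh_k$, and continue.

In the second case, $(s_{k+1},h_{k+1})$ is calm. To see this, apply \eqref{eq:widen} with $h=h_k$, $t_0=s_k+h_k$, $t_1=s_{k+1}$ and $E=E_k\cap[0,s_{k+1}]$. It gives
\[
\omega([s_{k+1}-Lh_k,s_{k+1}])\le Mph_k+2M\cdot Lh_k\cdot\frac p{2L}=2Mph_k .
\]
By \eqref{eq:shift}, $\omega([t-Lh_k,t])\le2M^2ph_k$ for all $t\ge s_{k+1}$. For such $t$ and $0<h\le h_k$, inequality \eqref{eq:osc} yields
\[
|x(t)-x(t-h)|\le\frac{1}{4M^2}\cdot2M^2ph_k=ph_{k+1},
\]
as required.

\emph{Step 3: the construction never stops.} In either case of Step 2, the interval $[s_k+h_k,s_{k+1}]$, if nonempty, can be divided into at most $(s_{k+1}-s_k)/h_k$ intervals of length at most $h_k$. By Lemma \ref{lem:record}(a) and calmness, the integral of $\rho_{h_k}$ over it is at most $np(s_{k+1}-s_k)$. The part of it on which $\rho_{h_k}\ge\kappa p$ therefore has measure at most $n(s_{k+1}-s_k)/\kappa$. By \eqref{eq:gap},
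\[
\meas(Z\cap[s_k,s_{k+1}])\le h_k+Lh_k+\frac{s_{k+1}-s_k}{2(n+1)} .
\]
If the construction stopped, finitely many intervals $[s_k,s_{k+1}]$ would cover $[0,T]$. Summing and using $p\ge p_0$ would give
\[
\meas Z<\frac{2(L+1)R}{p}+\frac{T}{2(n+1)}\le\frac T{n+1},
\]
contrary to Step 1.

Thus, for every $k$, the pair $(s_k,h_k)$ is calm and $s_k+h_k\le T$. It follows that $|x(T)-x(T-h_k)|\le ph_k$ for all $k$, so $|\dot x(T)|\le p\le p_n$. This proves \eqref{eq:main} with $C=4(n+1)(L+1)(2L\kappa)^n$.
\end{proof}

\begin{corollary}\label{cor:decay}
Let \eqref{eq:sys} be monotone with incremental gain $M$, and let $C=C(n,M)$. Then
\begin{equation}\label{eq:brezis}
|f(\phi_t(x))|\le CM\Big(|f(y)|+\frac{2|x-y|}{t}\Big)\qquad\forall x,y\in\X,\ \forall t>0 .
\end{equation}
If some trajectory is bounded, then every trajectory converges to an equilibrium and satisfies
\begin{equation}\label{eq:rate}
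|f(x(t))|\le\frac{2CM}{t}\dist(x(0),\Eq),\qquad\lim_{t\to\infty}t\,|f(x(t))|=0 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:speed}, the trajectory of $y$ has diameter at most $Mt|f(y)|$ on $[0,t]$. The trajectory of $x$ stays within $M|x-y|$ of it, so \eqref{eq:main} gives \eqref{eq:brezis}.

If one trajectory is bounded, then all are, and $f(x(t))\to0$ by \eqref{eq:main}. Any limit point $x^*$ is then an equilibrium. Since $|x(t)-x^*|\le M|x(s)-x^*|$ for $t\ge s$, the trajectory converges to $x^*$. The inequality in \eqref{eq:rate} is \eqref{eq:brezis} with $y\in\Eq$. Finally, \eqref{eq:main} applied from time $t/2$ gives $t|f(x(t))|\le2C\omega([t/2,t])\to0$.
\end{proof}

Exponential stability now reduces to a static comparison between the flow and the state.

\begin{corollary}\label{cor:exp}
Let \eqref{eq:sys} be monotone with incremental gain $M$, suppose $\Eq\ne\emptyset$, and write $d(x)=\dist(x,\Eq)$. The following are equivalent.
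\begin{enumerate}
\item[(i)] There is $c>0$ such that $|f(x)|\ge c\,d(x)$ for all $x\in\X$.
\item[(ii)] There are $A,\lambda>0$ such that $d(\phi_t(x))\le Ae^{-\lambda t}d(x)$ for all $x\in\X$ and $t\ge0$.
\end{enumerate}
If (i) holds, one may take $A=2M$ and $\lambda=c\log2/(4CM)$.
\end{corollary}

\begin{proof}
Under (i), inequality \eqref{eq:rate} shows that $d$ is at least halved over any time interval of length $4CM/c$. Also $d(\phi_t(x))\le Md(x)$ for all $t$, and (ii) follows. Under (ii), choose $\tau>0$ with $Ae^{-\lambda\tau}\le1/2$. Then $d(x)/2\le|\phi_\tau(x)-x|\le M\tau|f(x)|$ by \eqref{eq:speed}.
\end{proof}

For nonexpansive systems, the flow is also integrable in time.

\begin{thm}\label{thm:length}
For every norm $\|\cdot\|$ on $\R^n$ there is $K$ such that every trajectory of every monotone system \eqref{eq:sys} that is nonexpansive in $\|\cdot\|$ satisfies
\begin{equation}\label{eq:length}
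\int_0^T\|f(x(t))\|\,dt\le K\diam x([0,T])\qquad\forall T>0 .
\end{equation}
If $\Eq\ne\emptyset$, then $\Lambda(x)=\int_0^\infty\|f(\phi_t(x))\|\,dt$ satisfies $\dist(x,\Eq)\le\Lambda(x)\le2K\dist(x,\Eq)$, and its derivative along trajectories is $-\|f(x)\|$. Here distances and diameters refer to $\|\cdot\|$.
\end{thm}

The proof uses the following theorem of Stepanov and Teplitskaya \cite[Theorem 3.1]{ST}. For each finite-dimensional normed space there is $K_0$ such that every sequence $z_0,\dots,z_m$ with $\|z_l-z_k\|\le\|z_l-z_{k-1}\|$ for all $1\le k\le l\le m$ satisfies
\begin{equation}\label{eq:ST}
\sum_{k=1}^m\|z_k-z_{k-1}\|\le K_0\|z_m-z_0\| .
\end{equation}
Such sequences are called \emph{self-contracted}.

\begin{proof}
Assume that $x(0)\notin\Eq$. Then $\sigma(t)=\|f(x(t))\|$ is positive, continuous and nonincreasing. Let $\ell=\int_0^T\sigma$ and $R=\diam x([0,T])$. By Theorem \ref{thm:main} and equivalence of norms, $(t-s)\sigma(t)\le c\diam x([s,t])$ for all $s\le t$, with $c$ depending only on the norm. Hence each nonempty interval
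\[
I_j=\{t\in[0,T]:2^{-j-1}\le\sigma(t)\le2^{-j}\},\qquad j\in\mathbb Z,
\]
satisfies $\int_{I_j}\sigma\le2c\diam x(I_j)$.

Fix an integer $Q\ge2$. Choose a residue class of $j$ modulo $Q$ on which these integrals sum to at least $\ell/Q$, and let $j_1<\dots<j_m$ index its nonempty intervals. Put $u_0=0$, and successively choose $u_k\in I_{j_k}$ with $\|x(u_k)-x(u_{k-1})\|\ge\frac12\diam x(I_{j_k})$. Then $u_0\le u_1<\dots<u_m$ and
\begin{equation}\label{eq:poly}
\sum_{k=1}^m\|x(u_k)-x(u_{k-1})\|\ge\frac{\ell}{4cQ} .
\end{equation}

Let $e_k=2^{1-Q}\int_{u_{k-1}}^{u_k}\sigma$. For $1\le k<l\le m$ and $\tau=u_k-u_{k-1}$, we have $\sigma(u_l)\le2^{1-Q}\sigma(u_k)$, and so $\tau\sigma(u_l)\le e_k$. By nonexpansiveness,
\[
\|x(u_l)-x(u_k)\|\le\|x(u_l+\tau)-x(u_k)\|+\tau\sigma(u_l)\le\|x(u_l)-x(u_{k-1})\|+e_k .
\]
The points $z_k=(x(u_k),e_1+\dots+e_k)$ are therefore self-contracted in $\R^{n+1}$ with the norm $\|x\|+|e|$. By \eqref{eq:ST} and \eqref{eq:poly},
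\[
\frac{\ell}{4cQ}\le K_0\,(R+2^{1-Q}\ell).
\]
Choosing $Q$ with $4cQK_02^{1-Q}\le1/2$ gives \eqref{eq:length} with $K=8cQK_0$.

If $\Eq\neq\emptyset$, the trajectory of $x$ has diameter at most $2\dist(x,\Eq)$ and converges to a point of $\Eq$. This gives the bounds on $\Lambda$. Its derivative follows from its definition.
\end{proof}

The constants above come from a compactness argument. For the flow sum-separable Lyapunov function of \cite{Coogan16}, a direct argument gives an explicit one.

\begin{thm}\label{thm:l1}
Let \eqref{eq:sys} be monotone and nonexpansive in $|\cdot|_{1,v}$ for some $v>0$. Then every trajectory satisfies
\begin{equation}\label{eq:l1}
\sum_{i=1}^nv_i|f_i(x(T))|\le\frac{8n}{T}\max_{s,t\in[0,T]}|x(t)-x(s)|_{1,v}\qquad\forall T>0 .
\end{equation}
\end{thm}

\begin{proof}
Scale the coordinates so that $v=\mathbf 1$, and assume that $x(0)\notin\Eq$. Let $R$ be the maximum in \eqref{eq:l1}, and let $\sigma(t)=|\dot x(t)|_1$, which is positive and nonincreasing. For $p>0$, define
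\[
\Omega(s,t)=|\ol x([s,t])-\ul x([s,t])|_1,\qquad\Phi(s,p)=\max_{t\in[s,T]}\{\Omega(s,t)-p(t-s)\} .
\]
By \eqref{eq:hull}, $\Omega(s+\tau,t+\tau)\le\Omega(s,t)$ for $\tau\ge0$. Thus $\Phi$ is nonincreasing in $s$. It is also nonnegative and locally Lipschitz. Twice the oscillation of $x_i$ on $[s,t]$ is at most $\int_s^t|\dot x_i|+|x_i(t)-x_i(s)|$. Hence $2\Omega(s,t)\le\sigma(s)(t-s)+R$, and
\begin{equation}\label{eq:Phi}
\Phi(s,p)\le R/2\qquad\text{whenever }p\ge\sigma(s)/2 .
\end{equation}

Fix $s\in(0,T)$. For $t\in(s,T]$, let $w(t)$ be the sum of $|\dot x_i(s)|$ over those $i$ for which $x_i(s)$ is the maximum or the minimum of $x_i$ on $[s,t]$. This set of indices shrinks as $t$ increases, so $w$ takes at most $n$ positive values. Moreover, $w$ is left-continuous, and
\[
\Omega(s-\delta,t)-\Omega(s,t)=w(t)\delta+o(\delta)\qquad\text{as }\delta\to0^+ .
\]
Let $p<\sigma(s)$ and let $t$ attain $\Phi(s,p)$. Then $t>s$. Using the same $t$ as a competitor for $\Phi(s-\delta,p)$ gives $-\partial_s\Phi(s,p)\ge w(t)-p$ wherever the derivative exists.

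We claim that $w(t)\ge p$. For $t'\in(s,t)$ and small $\delta>0$,
\[
\Omega(s-\delta,t')-\Omega(s,t')\ge\Omega(s-\delta,t-\delta)-\Omega(s,t-\delta)\ge\Omega(s,t)-\Omega(s,t-\delta)\ge p\delta .
\]
The first inequality holds because adjoining the arc $x([s-\delta,s])$ widens a smaller box at least as much as a box containing it. The second is the shift inequality for $\Omega$, and the third is optimality of $t$. So $w(t')\ge p$, and the claim follows as $t'\to t$.

Consequently, $-\partial_s\Phi(s,p)$ is at least the distance from $p$ to the smallest value of $w$ that is not below $p$. These values divide $[\sigma(s)/2,\sigma(s))$ into at most $n$ intervals. By the Cauchy--Schwarz inequality, for almost every $s$,
\[
\int_{\sigma(s)/2}^{\infty}-\partial_s\Phi(s,p)\,\frac{dp}{p^2}\ge\frac1{\sigma(s)^2}\cdot\frac{(\sigma(s)/2)^2}{2n}=\frac1{8n} .
\]
Integrate over $s$ and exchange the order of integration. For $p\ge\sigma(T)/2$, the set of $s$ with $\sigma(s)\le2p$ is an interval, over which $-\partial_s\Phi$ has integral at most $R/2$ by \eqref{eq:Phi}. For smaller $p$ this set is empty. Therefore
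\[
\frac T{8n}\le\int_{\sigma(T)/2}^\infty\frac{R}{2p^2}\,dp=\frac R{\sigma(T)} .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
We give three applications and then examine the hypotheses and constants.

\begin{example}[Nonlinear conservation law]
Let \eqref{eq:sys} be monotone on a compact rectangle, with a $C^1$ first integral whose gradient is positive. By Proposition \ref{prop:gain}(iii) and Corollary \ref{cor:decay}, every trajectory converges and the flow is $o(1/t)$. The constant in \eqref{eq:rate} depends only on $n$ and the ratio $c_2/c_1$ of the bounds on the gradient. This supplies a rate for the type of convergence established in \cite{Mier}.

Such a system need not be nonexpansive in any norm. On $[0,1]^2$, the system
\[
\dot x_1=(1+x_1)(x_2-x_1),\qquad\dot x_2=(1+x_2)(x_1-x_2)
\]
is monotone and conserves $x_1+x_2+x_1x_2$. Its Jacobian at $(0,1)$ has determinant $-2$, and hence has a positive eigenvalue.
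\end{example}

\begin{example}[Gradient play]
Consider $n$ players with $C^2$ payoffs $u_i$ on $\R^n$ who adjust their actions by $\dot x_i=\partial u_i/\partial x_i$. Suppose that the Jacobian of this vector field has negative semidefinite symmetric part and that a Nash equilibrium exists. The system is then nonexpansive in the Euclidean norm, and $\Eq$ is the set of Nash equilibria. These assumptions alone allow play to cycle forever.

Suppose also that actions are strategic complements, that is, $\partial^2u_i/\partial x_i\partial x_j\ge0$ for $i\ne j$. Then the system is monotone. By Corollary \ref{cor:decay} and Theorem \ref{thm:length}, play converges to a Nash equilibrium. The marginal payoffs at time $t$ are at most $C_n\dist(x(0),\Eq)/t$ in magnitude, and the total adjustment of actions is at most $C_n\dist(x(0),\Eq)$, where $C_n$ depends only on the number of players.
\end{example}

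\begin{example}[Traffic flow]
The freeway model of \cite[Example 4]{Coogan16} evolves on $\X=\prod_i[0,\bar x_i]$ according to $\dot x_i=g_{i-1}-g_i/\beta_i$, where
\[
g_0=\min\{\delta,S_1(x_1)\},\qquad g_i=\min\{\beta_iD_i(x_i),S_{i+1}(x_{i+1})\}\ \ (0<i<n),\qquad g_n=D_n(x_n).
\]
Here $\delta\ge0$, $\beta_i\in(0,1]$ and $\beta_n=1$. Let the demands $D_i$ be Lipschitz and nondecreasing with $D_i(0)=0$. Let the supplies $S_i$ be Lipschitz and nonincreasing with $S_i(\bar x_i)=0$.

The system is monotone. With $v_i=(\beta_1\cdots\beta_{i-1})^{-1}$, the function $v^Tf=g_0-v_nD_n$ is nonincreasing in $x$. The $|\cdot|_{1,v}$ distance between ordered trajectories is therefore nonincreasing. This extends to all pairs of trajectories as in the proof of Proposition \ref{prop:gain}(iii). Theorem \ref{thm:l1} gives
\[
\sum_{i=1}^nv_i|\dot x_i(t)|\le\frac{8n}{t}\sum_{i=1}^nv_i\bar x_i .
\]
The bound holds for feasible and infeasible inflows alike, and it is independent of the shapes of the demand and supply functions.
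\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
\emph{Monotonicity is needed.} The rotation $\dot x_1=-x_2$, $\dot x_2=x_1$ is nonexpansive in the Euclidean norm. It violates the conclusions of Theorem \ref{thm:main}, Corollary \ref{cor:exp} and Theorem \ref{thm:length}.

\emph{The exponent is optimal.} For $a>0$, the system $\dot x=-x^{1+a}$ on $[0,1]$ is monotone and nonexpansive. Starting from $x(0)=1$, its speed is $(1+at)^{-1-1/a}$, and $a$ may be arbitrarily large.

\emph{The constant must grow with $n$.} For $n\ge2$, write the ring $\dot x_i=x_{i-1}-x_i$, with indices modulo $n$, as $\dot x=Ax$. It is monotone and nonexpansive in both $\ell_1$ and $\ell_\infty$. The matrix $A$ has an eigenvalue with modulus $2\sin(\pi/n)$ and real part $-2\sin^2(\pi/n)$. At $T=1/(2\sin^2(\pi/n))$, every induced norm of $TAe^{TA}$ is thus at least $1/(e\sin(\pi/n))\ge n/(e\pi)$. A trajectory has diameter at most twice the norm of its initial state. Hence $C(n,1)\ge n/(2e\pi)$, and the factor $8n$ in \eqref{eq:l1} cannot be lowered below $n/(2e\pi)$.

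\emph{A linear gain is needed.} On $\R$, let $f$ be Lipschitz with $1\le f\le M$, equal to $1$ outside $[1,1+1/M]$, and equal to $M$ at some point. The trajectories of $x$ and $y$ differ by a time shift $\tau\le|x-y|$. Their distance is always at most $\min\{M\tau,\tau+1/M\}\le\tau+\sqrt\tau$. The trajectory of $0$ reaches speed $M$ at a time $T\ge1$ with $\omega([0,T])\le2$. So $C(1,M)\ge M/2$. Moreover, no single constant in \eqref{eq:main} serves all monotone systems satisfying $|\phi_t(x)-\phi_t(y)|\le|x-y|+|x-y|^{1/2}$.
\end{example}

\section{Discussion}\label{sec:discussion}
We first compare our estimates with those for gradient flows. If $-f$ is the gradient of a convex function, the regularization theorem of Brezis \cite{Brezis} gives $\|f(\phi_t(x))\|\le\|f(y)\|+\|x-y\|/t$ in the Euclidean norm. In finite dimension, bounded trajectories of such flows have finite length \cite{MP}. Inequalities \eqref{eq:brezis} and \eqref{eq:length} are counterparts of these two facts for monotone systems. The earlier rate $O(1/\sqrt t)$ for $\dot x=F(x)-x$ \cite{BB,CSV,BCP} needs no order and is independent of the dimension. It does, however, require $F$ to be nonexpansive, which excludes overshoot and bounds the Lipschitz constant of the vector field.

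Next, the convergence statement in Corollary \ref{cor:decay} is not itself the new point; results of this kind for uniformly stable monotone systems appear in \cite{JZ}. What we add is the rate and its uniformity over all vector fields. In \cite{Coogan16,Coogan19}, convergence of a nonexpansive system is driven by strict contraction at an equilibrium, which forces the equilibrium to be unique. Corollary \ref{cor:exp} allows a continuum of equilibria and gives a condition that is also necessary.

Theorem \ref{thm:period} belongs to nonlinear Perron--Frobenius theory. Convergence of bounded orbits to periodic orbits was proved for $\ell_1$-nonexpansive maps in \cite{AK}. It holds for all polyhedral norms, with periods bounded in terms of the norm; see \cite{LN} for the history. For monotone maps that commute with adding multiples of $\mathbf 1$, the optimal bound is $\binom n{\lfloor n/2\rfloor}$ \cite{LSch}, so exponential growth in $n$ cannot be avoided. Our bound is larger, but it requires only order and equicontinuity. Two ideas in its proof come from this literature: passing to the compact group of limits of the iterates, and labelling points of an orbit by the coordinates in which they are extremal. In place of a preserved distance, we use the first instant at which an increasing path dominates the orbit.

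Finally, Theorem \ref{thm:length} rests on the rectifiability theorem of \cite{ST}. Trajectories of nonexpansive systems need not be self-contracted. Theorem \ref{thm:main} is what allows us to extract an almost self-contracted sequence that retains a fixed fraction of the length.

\section{Conclusions}\label{sec:conclusions}
For an autonomous monotone system on a closed rectangle, a finite incremental gain forces the flow to decay like $1/t$ along bounded trajectories. The constant depends only on the dimension and the gain. If the system is nonexpansive in some norm and has an equilibrium, the time integral of the flow is comparable to the distance from the set of equilibria. These estimates tie together the state and flow Lyapunov functions of \cite{Coogan16} without any strict contraction.

Three questions remain open here. We have not determined the growth of $C(n,M)$, for which our proof gives no explicit bound. We do not know whether finite length persists under a finite incremental gain alone. We also do not expect the period bound $2^{n^3}$ to be optimal.

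\appendix
\section{Proof of Theorem \ref{thm:period}}
\begin{proof}
\emph{Step 1: the limit group.} Let $\Gamma$ be the set of locally uniform limits of sequences $F^{k_j}$ with $k_j\to\infty$. By the Arzel\`a--Ascoli theorem, $\Gamma$ is nonempty and compact. It consists of continuous monotone maps and is a commutative semigroup under composition, which is jointly continuous.

Given $g=\lim F^{k_j}$ and $g'=\lim F^{l_j}$, pass to subsequences such that $l_j-k_j\to\infty$ and $F^{l_j-k_j}$ converges to some $g''\in\Gamma$. Then $gg''=g'$, so $\Gamma$ is a group. Its identity $r$ satisfies $r\circ r=r$. Every $g\in\Gamma$ maps $\X$ into $\mathcal A=r(\X)$ and is invertible on $\mathcal A$ with a monotone inverse. Thus
\begin{equation}\label{eq:auto}
a\le a'\iff ga\le ga'\qquad\forall a,a'\in\mathcal A,\ \forall g\in\Gamma .
\end{equation}

Fix $x\in\X$ and put $y=rx$. The limit set of the orbit of $x$ is $\Gamma x=\Gamma y$. A bounded orbit with a finite limit set converges to a periodic orbit, so it suffices to show that $\Gamma y$ has at most $2^{n^3}$ points. For nonempty compact $B\subseteq\Gamma$, define
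\[
b(B)=\max_{g\in B}gy\in\X,\qquad P_i(B)=\{g\in B:(gy)_i=b_i(B)\}.
\]

\emph{Step 2: a subgroup of small index.} Let $G$ be a closed subgroup of $\Gamma$ with $Gy\ne\{y\}$. We construct a closed subgroup $G'\subseteq G$ of index at most $2^n$ with the following property. Say that an index $i$ \emph{splits} a coset $B$ of $G$ if $b_i(B')<b_i(B)$ for some coset $B'\subseteq B$ of $G'$. The property is:
\begin{equation}\label{eq:split}
\text{for each coset $B$ of $G$ in $\Gamma$ and each $g\in B$, some $i$ with $g\in P_i(B)$ splits $B$.}
\end{equation}

Consider the continuous nondecreasing path
\[
u(\lambda)=r\big(y+\lambda(b(G)-y)\big)\in\mathcal A,\qquad 0\le\lambda\le1 .
\]
Since $r$ is monotone and fixes $Gy$, we have $u(1)\ge b(G)$. On the other hand, $u(0)=y\not\ge b(G)$. Otherwise $gy\le y$ and $g^{-1}y\le y$ for all $g\in G$, which forces $gy=y$. Hence
\[
\lambda^*=\min\{\lambda:u(\lambda)\ge b(G)\}>0 .
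\]
Define
\[
W=\{g\in G:gy\not\le u(\lambda)\text{ for all }\lambda<\lambda^*\},
\]
and note that $r\notin W$.

Let $\gamma\in\Gamma$ and $B=\gamma G$. By \eqref{eq:auto}, $\gamma u(\lambda)\ge b(B)$ if and only if $\lambda\ge\lambda^*$. The path $\gamma u$ is nondecreasing and has finitely many components, so the set
\[
S(\gamma)=\{i:(\gamma u(\lambda))_i<b_i(B)\text{ for all }\lambda<\lambda^*\}
\]
is nonempty. We claim that
\begin{equation}\label{eq:union}
\gamma W=\bigcup_{i\in S(\gamma)}P_i(B).
\end{equation}
By \eqref{eq:auto}, an element $g\in B$ lies in $\gamma W$ if and only if $gy\not\le\gamma u(\lambda)$ for all $\lambda<\lambda^*$. Equivalently, a single index $i$ satisfies $(\gamma u(\lambda))_i<(gy)_i$ for all $\lambda<\lambda^*$. For such an index, continuity gives
\[
b_i(B)\le(\gamma u(\lambda^*))_i\le(gy)_i\le b_i(B),
\]
so $g\in P_i(B)$ and $i\in S(\gamma)$. Conversely, if $i\in S(\gamma)$ and $g\in P_i(B)$, then $i$ is such an index. This proves \eqref{eq:union}.

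Taking $B=G$ in \eqref{eq:union} shows that $W$ is nonempty and compact, and has at most $2^n$ translates under $G$. Its stabilizer $G'=\{g\in G:gW=W\}$ is therefore a closed subgroup of index at most $2^n$. It is disjoint from $W$, since $g\in G'\cap W$ would give $r\in g^{-1}W=W$.

To verify \eqref{eq:split}, let $g\in B$, choose $w\in W$, and put $\gamma=gw^{-1}\in B$. Then $g\in\gamma W$, so $g\in P_i(B)\subseteq\gamma W$ for some $i$ by \eqref{eq:union}. The compact coset $B'=\gamma G'$ is disjoint from $\gamma W$, and hence from $P_i(B)$. Thus $b_i(B')<b_i(B)$.

\emph{Step 3: few repetitions are possible.} Put $G_0=\Gamma$, and define $G_{k+1}=G_k'$ as long as $G_ky\ne\{y\}$. Suppose that $G_0,\dots,G_d$ are defined. We show that $d\le n(n-1)/2$.

We choose nested cosets $\Gamma=B_0\supseteq B_1\supseteq\dots\supseteq B_d$, with $B_k$ a coset of $G_k$. Once $B_0,\dots,B_k$ are chosen, let
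\[
c_i(k)=\#\{j<k: i\text{ splits }B_j\text{ and }b_i(B_j)=b_i(B_k)\}.
\]
If $k<d$, some index splits $B_k$ by \eqref{eq:split}. Among these indices, let $i^*$ maximize $c_i(k)$, and choose $B_{k+1}$ with $b_{i^*}(B_{k+1})<b_{i^*}(B_k)$. Then $c_{i^*}(k+1)=0$. Any other counter increases by at most one if its index splits $B_k$, and does not increase otherwise.

We show by induction on $k$ that
\begin{equation}\label{eq:count}
\#\{i:c_i(k)\ge m\}\le n-m,\qquad m=0,\dots,n.
\end{equation}
This is clear for $k=0$ and for $m=0$. Let $m\ge1$ and consider the step from $k$ to $k+1$. If $c_{i^*}(k)\ge m-1$, then every $i$ with $c_i(k+1)\ge m$ belongs to $\{i:c_i(k)\ge m-1\}\setminus\{i^*\}$, a set with at most $n-m$ elements. If $c_{i^*}(k)<m-1$, then no splitting index reaches $m$, so the count does not increase. This proves \eqref{eq:count}. In particular, all counters are less than $n$, and summing over $m\ge1$ gives
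\[
\sum_{i=1}^nc_i(d)\le\frac{n(n-1)}2 .
\]

Now take any $g\in B_d$. For each $j<d$, property \eqref{eq:split} provides an index $i$ that splits $B_j$ and satisfies $b_i(B_j)=(gy)_i\le b_i(B_d)$. Then $b_i(B_j)=b_i(B_d)$, so $j$ is counted in $c_i(d)$. Hence $d\le\sum_ic_i(d)\le n(n-1)/2$.

The construction therefore ends with $G_dy=\{y\}$ for some $d\le n(n-1)/2$. The number of points of $\Gamma y$ is at most the index of $G_d$ in $\Gamma$, which is at most $2^{nd}\le2^{n^3}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.

\bibitem{Sontag} E. D. Sontag, ``Contractive systems with inputs,'' in \emph{Perspectives in Mathematical System Theory, Control, and Signal Processing}. Springer, 2010.

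\bibitem{Coogan16} S. Coogan, ``Separability of Lyapunov functions for contractive monotone systems,'' arXiv:1609.06258, 2016.

\bibitem{Coogan19} S. Coogan, ``A contractive approach to separable Lyapunov functions for monotone systems,'' \emph{Automatica}, vol. 106, 2019. arXiv:1704.04218.

\bibitem{Mier} J. Mierczy\'nski, ``Strictly cooperative systems with a first integral,'' \emph{SIAM J. Math. Anal.}, vol. 18, 1987.

\bibitem{JZ} J. Jiang and X.-Q. Zhao, ``Convergence in monotone and uniformly stable skew-product semiflows with applications,'' \emph{J. Reine Angew. Math.}, vol. 589, 2005.

\bibitem{JCB} S. Jafarpour, P. Cisneros-Velarde, and F. Bullo, ``Weak and semi-contraction for network systems and diffusively coupled oscillators,'' \emph{IEEE Trans. Automat. Control}, vol. 67, 2022.

\bibitem{DS} A. Duvall and E. D. Sontag, ``A remark on omega limit sets for non-expansive dynamics,'' arXiv:2404.02352, 2024.

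\bibitem{BB} J.-B. Baillon and R. E. Bruck, ``The rate of asymptotic regularity is $O(1/\sqrt n)$,'' \emph{Lecture Notes in Pure and Applied Mathematics}, vol. 178, pp. 51--81, 1996.

\bibitem{CSV} R. Cominetti, J. A. Soto, and J. Vaisman, ``On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis,'' \emph{Israel J. Math.}, vol. 199, 2014. arXiv:1206.4195.

\bibitem{BCP} M. Bravo, R. Cominetti, and M. Pavez-Sign\'e, ``Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces,'' arXiv:1705.09340, 2017.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{FS} F. Forni and R. Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Automat. Control}, vol. 59, 2014.

\bibitem{KBC} Y. Kawano, B. Besselink, and M. Cao, ``Contraction analysis of monotone systems via separable functions,'' \emph{IEEE Trans. Automat. Control}, vol. 65, 2020.

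\bibitem{ST} E. Stepanov and Y. Teplitskaya, ``Self-contracted curves have finite length,'' \emph{J. London Math. Soc.}, vol. 96, 2017. arXiv:1707.04922.

\bibitem{MP} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.

\bibitem{AK} M. A. Akcoglu and U. Krengel, ``Nonlinear models of diffusion on a finite space,'' \emph{Probab. Theory Related Fields}, vol. 76, 1987.

\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{LSch} B. Lemmens and M. Scheutzow, ``On the dynamics of sup-norm non-expansive maps,'' \emph{Ergodic Theory Dynam. Systems}, vol. 25, 2005.
\end{thebibliography}

\end{document}
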